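# ESTIMATING SPECTRAL SUMS FROM NOISY MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Log-determinants, Schatten norms, and matrix entropies are often needed for operators whose products can only be sampled. We give one minimax law for all such quantities. Let $A$ be a symmetric $d\times d$ matrix with $\|A\|\le1$, and let each adaptive unit query carry fresh centered noise of energy at most $\sigma^2$ and query-direction variance at most $\rho\sigma^2$. For every continuous $f$, the optimal error in estimating $d^{-1}\operatorname{tr}f(A)$ from $q$ queries has order
$$\omega_1\big(\sigma\sqrt{\rho/q}\big)+\omega_2\big(\sigma/\sqrt q\big),$$
where $\omega_1,\omega_2$ are the first two moduli of smoothness of $f$. The bounds match up to absolute constants and a factor $\log^2(e/\rho)$ in the budget, once $q$ and $d$ exceed thresholds that depend only on $\sigma$ and $\rho$. For $\rho=1$ and $\sigma\ge1$, they match up to absolute constants for all $f$, $d$, and $q$. The estimator corrects noisy Chebyshev recurrences by their residuals and masks its queries with a shared Gaussian vector. Freshness is essential: under centered noise with memory, the nuclear norm has a strictly worse rate, although the trace does not.

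## 1 INTRODUCTION

A minibatch gives an unbiased product with a Hessian, Fisher, or covariance matrix. Many useful summaries of such a matrix are nonlinear. Laplace approximations require a log-determinant, effective dimension is the trace of a rational function, and the nuclear norm measures approximate rank. After normalization, each is a *spectral sum*
$$\tau_f(A)=\frac1d\operatorname{tr}f(A)=\frac1d\sum_{i=1}^d f(\lambda_i).\tag{1}$$

Anonymous (2026) settled the noisy query cost of the trace. The noise term in that result depends only on the variance along the query, and it is unchanged if the noise may depend on earlier queries. Nonlinear functions are harder because standard methods feed each response into the next query. Noise in every direction then propagates into the estimate.

This paper asks which properties of $f$ and of the noise set the attainable accuracy, and whether memory in the noise matters. Theorem 1 answers the first question for all continuous $f$. Variance along the query is charged through first differences of $f$, and total noise energy through second differences. Theorem 6 answers the second. With memory, the error is at least of the order of the *operator* modulus of continuity, which can exceed the scalar modulus by an unbounded factor.

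Two devices give the upper bound. Residual correction reduces the error of a noisy recurrence to second order and leaves one linear functional of $A$ to be measured. Masking then lets all polynomial scales share a single accurate measurement. Without it, the errors from different scales accumulate as the accuracy increases.

## 2 THE QUERY COST OF A SPECTRAL SUM

Let $d\ge2$, let $A\in\mathbb R^{d\times d}$ be symmetric with $\|A\|\le1$, and let $f\in C[-1,1]$ be known. We use the oracle of Anonymous (2026). A unit query $v$ returns $Av+\xi$. The noise is drawn with a new independent seed from a law that may depend on $A$ and $v$, subject to
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \mathbb E(v^\top\xi)^2\le\rho\sigma^2.\tag{2}$$
The envelopes $\sigma>0$ and $1/d\le\rho\le1$ are known, and local arithmetic is exact.

Let $R_f(q)$ be the infimum of all $\varepsilon$ for which some adaptive randomized algorithm with at most $q$ queries satisfies
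$$\Pr\{|\widehat\tau-\tau_f(A)|\le\varepsilon\}\ge0.9$$
for every such matrix and oracle. With all arguments of $f$ in $[-1,1]$, define
$$\omega_1(t)=\sup_{|a|\le t,\ \lambda}|f(\lambda+a)-f(\lambda)|,\qquad \omega_2(t)=\sup_{|a|\le t,\ \lambda}|f(\lambda+a)-2f(\lambda)+f(\lambda-a)|.$$
We use the standard inequalities $\omega_2\le2\omega_1$ and $\omega_r(at)\le\lceil a\rceil^r\omega_r(t)$. The symbols $C$, $\lesssim$, and $\asymp$ involve only absolute constants, and $\|\cdot\|_*$ is the nuclear norm.

**Theorem 1 (Minimax error of every spectral sum).** *For an integer $q\ge1$, put*
$$h=\sigma/\sqrt q,\qquad \Delta_f(q)=\omega_1(\sqrt\rho\,h)+\omega_2(h).$$

*(a) For all parameters above, $R_f(q)\gtrsim\Delta_f(q)$.*

*(b) If $q\ge\sigma^{-2}$ and $d\ge\max\{\rho^{-9},\sigma^{-3}\}$, then*
$$R_f\big(Cq\log^2(e/\rho)\big)\lesssim\Delta_f(q).$$

*In particular, if $\rho=1$ and $\sigma\ge1$, then $R_f(q)\asymp\omega_1(\sigma/\sqrt q)$ for every $f$, $d$, and $q$.*

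**Where the two terms come from.** Noise along the query hides a common shift of all eigenvalues by $\sqrt\rho\,h$. Noise perpendicular to the query hides a splitting of one eigenspace into two halves at distance of order $h$. The splitting preserves the trace but changes $\tau_f$ by a second difference of $f$. Part (b) shows that these two elementary obstructions account for the whole error. Appendix A proves both parts.

Table 1 evaluates the theorem. Other spectral intervals reduce to $[-1,1]$ by an affine change of $A$.

**Table 1:** Query orders for small additive error $\varepsilon$, with $\sigma\ge1$ and $d\ge\rho^{-9}$, up to the factor $\log^2(e/\rho)$. Constants may depend on the exponent $a$.

| Function | Order of $\omega_1(t)$ | Order of $\omega_2(t)$ | Minimax query order |
|---|---|---|---|
| $\lambda$ | $t$ | $0$ | $\rho\sigma^2\varepsilon^{-2}$ |
| $\lvert\lambda\rvert^a$, $1<a\le2$ | $t$ | $t^a$ | $\sigma^2(\rho\varepsilon^{-2}+\varepsilon^{-2/a})$ |
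| $\lvert\lambda\rvert^a$, $0<a\le1$ | $t^a$ | $t^a$ | $\sigma^2\varepsilon^{-2/a}$ |
| $\lambda\log\lambda$ on $[0,1]$ | $t\log(1/t)$ | $t$ | $\sigma^2\varepsilon^{-2}(1+\rho\log^2(1/\varepsilon))$ |
| $\log\lambda$ on $[1/\kappa,1]$, $\kappa\ge2$ | $\kappa t$ | $\kappa^2t^2$ | $\sigma^2\kappa^2(\rho\varepsilon^{-2}+\varepsilon^{-1})$ |

Rescaling the matrix by $d$ turns the first row into the noise term $d^2\rho\sigma^2\varepsilon^{-2}$ of Anonymous (2026). The other rows show the limits of favorable noise geometry. Decreasing $\rho$ helps the log-determinant until $\rho$ reaches $\varepsilon$, and it does not improve the order for the nuclear norm at all.

## 3 TURNING A NOISY RECURRENCE INTO A SECOND-ORDER ESTIMATE

We access the oracle in two ways. The first is a *product with tolerance* $s>0$. Average $1+\lfloor\sigma^2\|z\|^2/s\rfloor$ responses at $z/\|z\|$, multiply by $\|z\|$, and call the result $M_s(z)$. Let $\sigma^2S(z)$ be the noise covariance at $z/\|z\|$, and set $M_s(0)=0$ and $S(0)=0$. Then
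$$\mathbb EM_s(z)=Az,\qquad \operatorname{Cov}M_s(z)\preceq sS(z),\qquad \operatorname{tr}S(z)\le1.\tag{3}$$
The second uses only the directional envelope.

**Lemma 2 (Linear measurement).** *Let $G$ be a known matrix of rank at most $r$, and let $Q>0$. Then $\operatorname{tr}(GA)$ has an unbiased estimate with at most $Q+2r$ queries and variance at most $\rho\sigma^2\|G\|_*^2/Q$.*

*Proof.* Diagonalize $(G+G^\top)/2=\sum_i\gamma_iv_iv_i^\top$, keeping the at most $2r$ nonzero terms. Put $\Gamma=\sum_i|\gamma_i|\le\|G\|_*$. Estimate $v_i^\top Av_i$ by averaging $\lceil Q|\gamma_i|/\Gamma\rceil$ queries at $v_i$. The sum with weights $\gamma_i$ has variance at most $\rho\sigma^2\Gamma^2/Q$. □

### 3.1 RESIDUAL CORRECTION

Define $u_{-1}=0$, $u_0=1$, and $u_{k+1}(\lambda)=\lambda u_k(\lambda)-u_{k-1}(\lambda)$. These are the Chebyshev polynomials of the second kind for $[-2,2]$. Since $u_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$, they satisfy $u_k^2\le4/3$ on $[-1,1]$.

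Fix $n\ge1$, $P>0$, and a polynomial $p=\sum_{k=0}^na_ku_k$ with $|p|\le P$ on $[-2,2]$. Set $a_k=0$ for $k>n$, and define
$$\psi_k=\sum_{l\ge0}a_{k+l+1}u_l.$$
These are the backward sums of Clenshaw (1955). They vanish for $k\ge n$.

**Lemma 3 (Backward sums).** *We have $p'=\sum_{k<n}\psi_ku_k$. On $[-1,1]$,*
$$\sum_{k<n}\psi_k^2\lesssim nP^2,\qquad \sum_{k<n}\psi_k^4\lesssim nP^4.$$

The proof is in Appendix C.

Fix $0<\eta\le1$ and $s=\eta^2/n$. A *run* from $x$ is the recurrence
$$y_{-1}=0,\qquad y_0=x,\qquad y_{k+1}=M_s(y_k)-y_{k-1}\quad(0\le k<n).$$
Its residuals $e_k=y_{k+1}+y_{k-1}-Ay_k$ are martingale differences with conditional energy at most $s$. By induction,
$$y_k-u_k(A)x=\sum_{l<k}u_{k-1-l}(A)e_l,\qquad\text{so}\qquad \mathbb E\|y_k-u_k(A)x\|^2\le\tfrac43\eta^2.\tag{4}$$
If $\mathbb E\|x\|^2\lesssim1$, a run therefore takes $O(n+\sigma^2n^2/\eta^2)$ queries in expectation.

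A *pilot* from $x$ consists of two runs $y,y'$ with separate oracle calls. Put $w_k=\sum_la_{k+l+1}y'_l$ and
$$\Phi=x^\top\sum_{k\le n}a_ky_k-\sum_{k<n}w_k^\top e_k=c+\operatorname{tr}(GA),\tag{5}$$
where
$$c=x^\top\sum_{k\le n}a_ky_k-\sum_{k<n}w_k^\top(y_{k+1}+y_{k-1}),\qquad G=\sum_{k<n}y_kw_k^\top.$$
The residuals are not observed, but $c$ and $G$ are.

**Lemma 4 (Second-order error).** *For $x\sim N(0,I/d)$,*
$$\frac1n\sum_{k<n}\mathbb E\|w_k-\psi_k(A)x\|^2\lesssim P^2\eta^2.\tag{6}$$
*Moreover, $\mathbb E\Phi=\tau_p(A)$, $\operatorname{Var}\Phi\lesssim P^2(\eta^4+1/d)$, and $\mathbb E\|G\|_*\lesssim nP$.*

*Proof.* Equation (4) for $y'$ gives $w_k-\psi_k(A)x=\sum_{i<n}\psi_{k+i+1}(A)e'_i$. By martingale orthogonality and Lemma 3,
$$\sum_k\mathbb E\|w_k-\psi_k(A)x\|^2=\sum_{i<n}\mathbb E\,e_i'^\top\Big(\sum_k\psi_{k+i+1}(A)^2\Big)e_i'\lesssim n^2P^2s.$$
This is (6). Equation (4) for $y$ gives the exact identity
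$$\Phi=x^\top p(A)x-\sum_{k<n}\big(w_k-\psi_k(A)x\big)^\top e_k.$$
Given $x$ and $y'$, the last sum is centered, with variance at most $s\sum_k\|w_k-\psi_k(A)x\|^2$. This has expectation $O(P^2\eta^4)$. The quadratic form has mean $\tau_p(A)$ and variance at most $2P^2/d$.

Finally, $\sum_{k<n}\mathbb E\|y_k\|^2\lesssim n$ and $\sum_{k<n}\mathbb E\|w_k\|^2\lesssim nP^2$. Cauchy–Schwarz then bounds $\mathbb E\|G\|_*$. □

### 3.2 MASKING WITH A SHARED REFERENCE

We will split $f$ into polynomials of dyadic degrees. The derivatives of these pieces can have a bounded sum while the sum of their matrices $G$ has a growing nuclear norm. Algorithm 1 replaces each $G$ by a rank-one matrix $x_0b^\top$ with $b\approx p'(A)x_0$. All pieces use the same $x_0$, so the cancellation among derivatives carries over to these matrices.

---

**Algorithm 1: Masked residual correction**

*Inputs:* $p,n,P,\eta$ as above, a power of two $m$, and a reference $x_0\sim N(0,I/d)$.

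1. Draw independent $x_1,\dots,x_m\sim N(0,I/d)$. Build a pilot from each, obtaining $c_i$, $y_{i,k}$, and $w_{i,k}$.
2. Repeat the following $m$ times. Build a pilot from $x_0$, draw $k$ uniformly from $\{0,\dots,n-1\}$, make a run from $w_k/P$, and record $P$ times its $k$th iterate. Let $\widehat r$ be the average of the records.
3. Draw independent uniform shifts $t_1,\dots,t_m$ modulo $n$. Let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. For $1\le a\le m$ and $0\le k<n$, with the indices $k+t_i$ reduced modulo $n$, form
$$\widehat V_{ak}=\sum_iH_{ai}\,y_{i,k+t_i},\qquad \widehat W_{ak}=\sum_iH_{ai}\,w_{i,k+t_i}.$$
4. Return $b=n\widehat r$ and
$$T=\frac1m\sum_ic_i+\frac1{2m}\sum_{a,k,\pm}(\pm\widehat W_{ak}-\widehat r)^\top M_s(x_0\pm\widehat V_{ak}).$$

---

**Proposition 5 (Masked correction).** *Algorithm 1 takes $O(mn+\sigma^2mn^2/\eta^2)$ queries in expectation, and*
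$$\mathbb E\|b-p'(A)x_0\|^2\lesssim\frac{n^2P^2}{m},\tag{7}$$
$$\mathbb E\big(T+b^\top Ax_0-\tau_p(A)\big)^2\lesssim\frac{P^2}{m}\Big(\eta^4+\frac{\eta^2}m+\frac1d\Big).\tag{8}$$

In step 4, each weight and its query are close to a pair of independent Gaussian vectors. A fresh oracle sees only the query, so it cannot align its noise with the weight. One difficulty remains: pilot errors can carry information from earlier calls into the query. The mask $x_0$ limits that information to $O(d\eta^2)$ in relative entropy. Appendix C gives the proof.

## 4 MEMORY IN THE NOISE CHANGES THE OPTIMAL COST

Call an oracle *causal* if its noise law may also depend on previous queries and responses, with (2) holding conditionally on that history. Let $R_f^{\rm c}(q)$ be the minimax error for causal oracles. Anonymous (2026, Proposition 13) showed that this enlargement does not change the rate for the trace.

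The operator modulus of continuity is
$$\Omega_f(t)=\sup\{\|f(J_1)-f(J_0)\|:\ \|J_0\|,\|J_1\|\le1,\ \|J_1-J_0\|\le t\},$$
where $J_0,J_1$ are real symmetric matrices of any common size. Allowing self-adjoint operators gives the same value, by finite-dimensional compression and separation of real and imaginary parts.

**Theorem 6 (Causal lower bound).** *For fixed $f$, $q$, $\sigma$, and $\rho$,*
$$\liminf_{d\to\infty}R_f^{\rm c}(q)\ge\tfrac12\,\Omega_f(\sqrt\rho\,h).$$

Appendix B proves this. Aleksandrov and Peller (2011) showed that $\Omega_f(t)\asymp t\log\log(1/t)$ for $f(\lambda)=|\lambda|$ and small $t$. At $\sigma=\rho=1$, the normalized nuclear norm thus costs $\Theta(\varepsilon^{-2})$ fresh queries. In large dimension it needs at least a constant times $\varepsilon^{-2}(\log\log(1/\varepsilon))^2$ causal queries.

At the same noise level, the rate $q^{-1/2}$ is attainable uniformly in $d$ with fresh noise exactly when $f$ is Lipschitz. With causal noise, it requires $f$ to be operator Lipschitz, meaning $\Omega_f(t)=O(t)$. In particular, no analysis based only on conditional means and variances can prove Theorem 1(b).

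## 5 RELATED WORK

The closest work is Anonymous (2026). We take from it the oracle class, the causal variant, and the scalar testing argument behind the $\omega_1$ lower bound. Our $\omega_2$ bound uses rare responses, in the spirit of that paper's Proposition 14 and of Bahadur and Savage (1956).

Adams et al. (2018) introduced unbiased Chebyshev recurrences with random products, with a second-moment bound exponential in the degree. Braverman et al. (2022) estimate the whole spectral density from $O(1/\varepsilon)$ products of accuracy roughly $\varepsilon^3$. Obtaining such products by averaging costs about $\sigma^2\varepsilon^{-7}$ queries. For a single Lipschitz spectral sum and $\sigma\ge1$, Theorem 1 gives $O(\sigma^2\varepsilon^{-2})$. Jin et al. (2024) obtain faster density estimates for graphs by sparsification, which needs access to entries.

With exact products, Chebyshev estimators are analyzed by Han et al. (2017), and lower bounds through polynomial approximation by Chewi et al. (2024) and Dereziński et al. (2026). Those lower bounds use rotational invariance, as does our proof of Theorem 6. Moduli of continuity as minimax rates go back to Donoho and Liu (1991). Koltchinskii (2024) studies trace functionals of a covariance from fully observed Gaussian samples.

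Formula (5) is an instance of adjoint error correction (Pierce and Giles, 2000). Lemma 3 follows the Hardy–Littlewood argument for strong summability (Zygmund, 2002). The change of measure in Lemma 7 is familiar from information-theoretic generalization bounds (Xu and Raginsky, 2017).

## 6 DISCUSSION

For the trace, one number describes the effect of the noise. A nonlinear spectral sum needs both envelopes, and two scalar moduli convert them into an error. Computing these moduli is enough to predict the order of the query budget for a new function.

Some questions remain. We do not know whether the factor $\log^2(e/\rho)$ is necessary, and the exponents in the dimension threshold are not optimized. For $q<\sigma^{-2}$, the degree needed to approximate $f$ can dominate the cost, and we do not determine the transition. The bounds are worst-case over the oracle class, so a particular minibatch distribution may allow better estimators. The results concern queries only, and we report no experiments.

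## A QUERY BOUNDS

### A.1 UPPER BOUND AND SCHEDULE

We prove Theorem 1(b). Put $K=1+4\log_2(1/\rho)$. It suffices to obtain expected absolute error $O(\Delta_f(q))$ with $O(K^2q)$ expected queries. Aborting at twenty times the cost bound and applying Markov's inequality twice then gives success probability $0.9$.

We use two classical facts (DeVore and Lorentz, 1993, Chapters 4, 6, and 7).

- Jackson's theorem, applied to an extension of $f$ that preserves $\omega_2$ up to a constant, gives the following. There are an extension $\tilde f\in C[-2,2]$ and polynomials $g_j$ of degree at most $2^j$, for $j\ge0$, with $|\tilde f-g_j|\lesssim\omega_2(2^{-j})$ on $[-2,2]$.
- By Bernstein's inequality, a polynomial $p$ of degree $n$ bounded by $P$ on $[-2,2]$ has $|p''|\lesssim n^2P$ on $[-1,1]$.

**The affine part.** The slope of $g_0$ is $O(\omega_1(1))$. Estimate $d^{-1}\operatorname{tr}A$ by averaging $v^\top(Av+\xi)$ over $q$ uniform unit vectors. The variance is at most $(\rho\sigma^2+2/d)/q\le3\rho h^2$, since $d\ge d^{1/9}d^{2/3}\ge\rho^{-1}\sigma^{-2}$. After clipping the average to $[-1,1]$, the expected error in $\tau_{g_0}(A)$ is at most a constant times
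$$\omega_1(1)\min\{1,\sqrt\rho\,h\}\le2\omega_1(\sqrt\rho\,h).$$
If $h\ge1$ or $f$ is affine, this finishes the proof.

**Dyadic levels.** Otherwise, let $N$ be the power of two in $[1/h,2/h)$, and put $\bar\omega=\omega_1(1/N)$. The assumption $q\ge\sigma^{-2}$ gives $N+\sigma^2N^2\lesssim q$. Also
$$\sqrt\rho\,\bar\omega+\omega_2(1/N)\le2\Delta_f(q).\tag{9}$$
For $1\le j\le\log_2N$, set
$$p_j=g_j-g_{j-1},\qquad n_j=2^j,\qquad \alpha_j=n_j/N.$$
Replacing $f$ by $g_0+\sum_jp_j$ causes error $O(\omega_2(1/N))$. On $[-2,2]$ we have $|p_j|\le P_j:=C\omega_2(2^{-j})$, and
$$P_j\lesssim\min\{\bar\omega/\alpha_j,\ \omega_2(1/N)/\alpha_j^2\}.\tag{10}$$
Summing Bernstein's inequality over levels gives the first of the following bounds on $[-1,1]$:
$$|g_j''|\lesssim N^2\bar\omega\,\alpha_j,\qquad |g_j'|\lesssim N\bar\omega.\tag{11}$$
The second follows by comparing $g_j'$ with a difference quotient of step $2^{-j}$, which gives $|g_j'|\lesssim2^j\omega_1(2^{-j})+2^{-j}\max|g_j''|$. It also holds for $j=0$.

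We divide the levels into three consecutive groups, some of which may be empty. For each group we approximate its spectral sum by an expression $c+\operatorname{tr}(GA)$ with known $c$ and $G$.

**High degrees: $\alpha_j>\rho^4$.** There are at most $K$ such levels. For each, use (5) with a Gaussian start and $\eta_j^2=\alpha_j^2/K$. The total expected cost is $O(N+K^2\sigma^2N^2)$. By Lemma 4 and (10), the total expected error is at most a constant times
$$\sum_jP_j(\eta_j^2+d^{-1/2})\lesssim\omega_2(1/N)+\bar\omega\rho^{-4}d^{-1/2}\le\omega_2(1/N)+\sqrt\rho\,\bar\omega.$$
The summed matrix has rank at most $2N$ and expected nuclear norm $O(KN\bar\omega)$.

**Middle degrees: $d^{-2}<\alpha_j\le\rho^4$.** Put $\delta_j=\max\{\alpha_j,d^{-1/2}\}$. There are $O(\log d)$ such levels, so
$$\sum_j\delta_j^{1/8}\lesssim\sqrt\rho+d^{-1/16}\log d\lesssim\sqrt\rho+d^{-1/18}\lesssim\sqrt\rho.\tag{12}$$
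Run Algorithm 1 at each level with a common $x_0$. Take $\eta_j^2=\delta_j^{5/4}$, and let $m_j$ be the least power of two that is at least $\delta_j^{3/2}\alpha_j^{-2}$. Then
$$1/m_j\le\delta_j^{1/2},\qquad 1/d\le\delta_j^2,\qquad P_j^2/m_j\lesssim\bar\omega^2\delta_j^{-3/2}.$$
By (8), level $j$ has root mean square error $O(\bar\omega\delta_j^{1/8})$. By (12) and the triangle inequality, $\sum_j(T_j+b_j^\top Ax_0)$ has expected error $O(\sqrt\rho\,\bar\omega)$.

The matrix for this group is $G=x_0(\sum_jb_j)^\top$. The sum $\sum_jp_j'$ telescopes, so it is $O(N\bar\omega)$ by (11). By (7), $b_j$ differs from $p_j'(A)x_0$ by $O(N\bar\omega\delta_j^{1/4})$ in root mean square. Hence $\mathbb E\|G\|_*\lesssim N\bar\omega$.

The expected cost is at most a constant times
$$\sum_j\big(N\delta_j^{3/2}/\alpha_j+\sigma^2N^2\delta_j^{1/4}\big)\lesssim N+N^2d^{-3/4}+\sigma^2N^2\lesssim q.$$
The last step uses $d^{-3/4}\le d^{-2/3}\le\sigma^2$.

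**Low degrees: $\alpha_j\le d^{-2}$.** If this group is nonempty, then $d\le N$. Let $g$ be the sum of its polynomials. Measure every column of $A$ with tolerance $d/N^2$, using at most $d+\sigma^2N^2$ queries. Project the result in Frobenius norm onto the convex set of symmetric contractions, obtaining $\widehat A$. Then $\mathbb E\|\widehat A-A\|_{\rm F}^2\le d^2/N^2$.

Let $(\lambda_a,v_a)$ and $(\hat\lambda_b,\hat v_b)$ be orthonormal eigenpairs of $A$ and $\widehat A$. Then
$$\operatorname{tr}\big[g(A)-g(\widehat A)-g'(\widehat A)(A-\widehat A)\big]=\sum_{a,b}(v_a^\top\hat v_b)^2\big[g(\lambda_a)-g(\hat\lambda_b)-g'(\hat\lambda_b)(\lambda_a-\hat\lambda_b)\big].$$
The absolute value is at most $\frac12\max|g''|\,\|A-\widehat A\|_{\rm F}^2$. By (11), the expression $\tau_g(\widehat A)+d^{-1}\operatorname{tr}[g'(\widehat A)(A-\widehat A)]$ therefore has expected error $O(\bar\omega/d)$, which is $O(\sqrt\rho\,\bar\omega)$. Its matrix $G=g'(\widehat A)/d$ has rank at most $N$ and nuclear norm $O(N\bar\omega)$.

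**Final measurement.** The sum of the three matrices has rank $O(N)$ and expected nuclear norm $O(KN\bar\omega)$. Apply Lemma 2 to it with new calls and $Q=K^2\sigma^2N^2$. This adds expected error $O(\sqrt\rho\,\bar\omega)$ and $O(K^2q)$ queries. Together with (9), this proves part (b).

For the last assertion of Theorem 1, let $\rho=1$ and $\sigma\ge1$, so that $\Delta_f(q)\asymp\omega_1(h)$. If $q\ge C$, apply (b) with $\lfloor q/C\rfloor$ in place of $q$. If $q<C$, then $h\gtrsim1$, and the output $f(0)$ has error at most $\omega_1(1)\lesssim\omega_1(h)$. □

### A.2 ADAPTIVE LOWER BOUNDS

We prove Theorem 1(a). Include the algorithm's seed in its transcript. Suppose two distributions over instances have fixed targets at distance $\Gamma$, and their transcript laws have total variation distance less than $0.8$. Then $R_f(q)\ge\Gamma/2$, since a more accurate estimator would distinguish them with both error probabilities at most $0.1$.

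**Shifting the spectrum.** Compare $\lambda I$ and $\lambda'I$, where $|\lambda-\lambda'|\le\sqrt\rho\,h$. Use the noise $\sqrt\rho\,\sigma\zeta v$ with $\zeta\sim N(0,1)$. By the chain rule, the relative entropy of the transcripts is at most $q\rho h^2/(2\rho\sigma^2)=1/2$. Pinsker's inequality bounds the total variation by $1/2$. Thus $R_f(q)\ge\omega_1(\sqrt\rho\,h)/2$.

**Splitting the spectrum.** Fix $0<t\le h/4$ and $\lambda$ with $\lambda\pm t\in[-1,1]$. Let $Y$ be a uniformly rotated symmetric matrix with eigenvalues $1$ and $-1$, each of multiplicity $\lfloor d/2\rfloor$, and one zero eigenvalue if $d$ is odd. Compare $\lambda I$ with $\lambda I+tY$. For the second matrix, answer $v$ by
$$\big(\lambda+t\,v^\top Yv+\sigma\sqrt{\rho/2}\,\zeta\big)v+8qt\beta\,(I-vv^\top)Yv,$$
with independent $\zeta\sim N(0,1)$ and $\beta\sim\operatorname{Bernoulli}(1/(8q))$. For the first matrix, use the same formula with $t=0$.

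The response is unbiased. Its directional variance is $\rho\sigma^2/2$, and its noise energy is at most $\rho\sigma^2/2+8qt^2\le\sigma^2$. Hence (2) holds.

Setting every $\beta$ to zero changes the transcript law by at most $1/8$ in total variation. Call the modified law $\mathsf P_Y$, and let $\mathsf P_0$ be the law at $\lambda I$. Under $\mathsf P_0$, the queries $v_i$ do not depend on $Y$. For a fixed unit vector, $\mathbb E_Y(v^\top Yv)^2\le2/d$. Therefore
$$\mathbb E_Y\operatorname{KL}(\mathsf P_0\|\mathsf P_Y)=\sum_{i\le q}\frac{t^2\,\mathbb E(v_i^\top Yv_i)^2}{\rho\sigma^2}\le\frac1{8\rho d}\le\frac18.$$
By convexity and Pinsker's inequality, the original transcript laws are within $1/8+1/4$ in total variation.

The targets differ by $(\lfloor d/2\rfloor/d)\,|f(\lambda+t)-2f(\lambda)+f(\lambda-t)|$, and $\lfloor d/2\rfloor/d\ge1/3$. Thus $R_f(q)\ge\omega_2(h/4)/6\ge\omega_2(h)/96$. □

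## B THE LOWER BOUND FOR CAUSAL NOISE

Fix symmetric $m\times m$ contractions $J_0,J_1$ with $\|J_1-J_0\|\le\sqrt\rho\,h$, and a unit vector $x\in\mathbb R^m$. To prove Theorem 6, it suffices to show
$$\liminf_{d\to\infty}R_f^{\rm c}(q)\ge\tfrac12\big|x^\top(f(J_1)-f(J_0))x\big|.\tag{13}$$
For $\theta\in\{0,1\}$, choose orthonormal eigenpairs $(\lambda_i^\theta,b_i^\theta)$ of $J_\theta$. By continuity in $x$ and a choice of signs, we may assume that every $\pi_i^\theta=x^\top b_i^\theta$ is positive.

**The matrices.** Choose integers $d_i^\theta=d(\pi_i^\theta)^2+O(1)$ with sum $d$. For large $d$ they all exceed $q$. Under hypothesis $\theta$, draw a uniformly random orthogonal decomposition of $\mathbb R^d$ with projectors $\Pi_i$ of these ranks, and set $A=\sum_i\lambda_i^\theta\Pi_i$. Then $\tau_f(A)$ is deterministic and tends to $x^\top f(J_\theta)x$.

**The oracle.** The oracle keeps a list of *frames* $F_l\in\mathbb R^{d\times m}$, initially empty. Each has orthonormal columns, and their ranges are mutually orthogonal. Let $\mathcal K$ be the sum of their ranges.

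If a query $v$ is not in $\mathcal K$, let $w$ be its normalized component in $\mathcal K^\perp$, and append
$$F=\sum_i\frac{\Pi_iw}{\|\Pi_iw\|}(b_i^\theta)^\top.$$
On the null event $\Pi_iw=0$, use any unit vector in $\operatorname{range}(\Pi_i)\cap\mathcal K^\perp$ instead. The space $\mathcal K$ is invariant under every $\Pi_i$, so the new frame is orthogonal to the earlier ones. Moreover,
$$AF=FJ_\theta,\qquad w=Fa,\qquad\text{where } a=\sum_i\|\Pi_iw\|\,b_i^\theta.$$
After this update, $v\in\mathcal K$.

Put $Y=\sum_lF_l(J_1-J_0)F_l^\top$. With a new $\zeta\sim N(0,1)$, return
$$Av+\sqrt q\,\zeta\,Yv=\sum_lF_lJ_0F_l^\top v+(\theta+\sqrt q\,\zeta)Yv.\tag{14}$$
The frames depend only on the instance and the queries. The noise is conditionally centered, with energy at most $q\rho h^2=\rho\sigma^2$. This is therefore a valid causal oracle.

**Indistinguishability.** Disclose the frames and the numbers $\theta+\sqrt q\,\zeta$. By (14), they determine the responses without knowledge of $\theta$. The $q$ numbers are independent $N(\theta,q)$ variables, so their joint laws under the two hypotheses are within $1/2$ in total variation.

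Suppose $l$ frames have been disclosed. The conditional law of the induced decomposition of $\mathcal K^\perp$ is uniform, with ranks $d_i^\theta-l$. Indeed, an orthogonal map that fixes $\mathcal K$ pointwise preserves both the prior and everything disclosed. The next vector $w$ is determined by the transcript. Consequently $a$ has the law of $X/\|X\|$, where
$$X=\sum_i\chi_i\,b_i^\theta$$
and the $\chi_i$ are independent chi variables with $d_i^\theta-l$ degrees of freedom.

Given $a$, the frame is uniform among isometries $F:\mathbb R^m\to\mathcal K^\perp$ with $Fa=w$. This follows from invariance under orthogonal maps of $\mathcal K^\perp$ that fix $w$, which act transitively on those isometries. This conditional law does not involve $\theta$.

A chi variable with $k$ degrees of freedom, minus $\sqrt k$, tends to $N(0,1/2)$ in total variation, by Stirling's formula and Scheffé's lemma. Also $\sqrt{d_i^\theta-l}=\sqrt d\,\pi_i^\theta+o(1)$ for $l\le q$. Under *either* hypothesis, $X$ is thus within $o(1)$ of $N(\sqrt d\,x,I/2)$ in total variation.

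Couple the $q$ numbers first, and then the at most $q$ frames in order. The enlarged transcripts agree with probability at least $1/2-o(1)$. The testing argument of Appendix A.2 gives (13). □

## C BACKWARD SUMS AND MASKING

*Proof of Lemma 3.* Put $D=1-\lambda z+z^2$, so that $D^{-1}=\sum_ku_k(\lambda)z^k$ for $|z|<1$. Differentiation in $\lambda$ gives $u_i'=\sum_{k+l=i-1}u_ku_l$, which proves the formula for $p'$.

Since $(1-z^2)u_k(z+z^{-1})=z^{-k}-z^{k+2}$, the value $\psi_k(\lambda)$ is the coefficient of $z^{-k-1}$ in the Laurent expansion on $0<|z|<1$ of
$$F(z)=p(z+z^{-1})\,\frac{1-z^2}{D}.$$
Work on the circle $|z|=e^{-1/n}$. The maximum principle for $z^np(z+z^{-1})$ bounds the first factor by $eP$. With $\lambda=2\cos\theta$, the second factor equals
$$(1-ze^{i\theta})^{-1}+(1-ze^{-i\theta})^{-1}-1.$$
We have $|1-e^{-1/n+it}|\gtrsim1/n+|t|$ for $|t|\le\pi$. For $r\in\{2,4\}$, the $L^{r/(r-1)}$ norm of $F$ on the circle is therefore $O(Pn^{1/r})$. Its Fourier coefficient of index $-k-1$ is $e^{(k+1)/n}\psi_k(\lambda)$. The Hausdorff–Young inequality gives $\sum_k|\psi_k(\lambda)|^r\lesssim nP^r$. □

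**Lemma 7 (Gaussian mask).** *Let $x_0\sim N(0,I/d)$ be independent of a pair $(X,\widehat V)$, and let $V$ be a function of $X$. Suppose the vector $B(X,x_0+V)$ is centered Gaussian, has covariance at most $LI/d$, and is independent of $x_0+V$. Let $S(z)$ be positive semidefinite with trace at most one. Then, for $Z=x_0+\widehat V$,*
$$\mathbb E\,B(X,Z)^\top S(Z)B(X,Z)\le2L\big(\mathbb E\|\widehat V-V\|^2+1/d\big).$$

*Proof.* Let $\mathsf P$ be the law of $(X,x_0+\widehat V)$ and $\mathsf Q$ the law of $(X,x_0+V)$. Conditioning on $X$ and using convexity of relative entropy gives
$$\operatorname{KL}(\mathsf P\|\mathsf Q)\le\frac d2\,\mathbb E\|\widehat V-V\|^2.$$
Set $F(X,z)=\frac d{4L}B(X,z)^\top S(z)B(X,z)$. Under $\mathsf Q$ and given $z$, this is a combination of squared standard Gaussians with nonnegative coefficients summing to at most $1/4$. Jensen's inequality gives $\mathbb E_{\mathsf Q}e^F\le\sqrt2$. The Donsker–Varadhan inequality
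$$\mathbb E_{\mathsf P}F\le\operatorname{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^F$$
finishes the proof. □

*Proof of Proposition 5.* The algorithm makes $O(m)$ runs and $2mn$ further products with tolerance $s$. By (4), (6), and Lemma 3, every starting vector and every vector $x_0\pm\widehat V_{ak}$ has second moment $O(1)$. This gives the cost.

Put $\gamma=p'/n$. Given $x_0$, the records in step 2 are independent, with mean
$$\frac1n\sum_ku_k(A)\psi_k(A)x_0=\gamma(A)x_0.$$
Each has second moment $O(P^2)$. Hence
$$\mathbb E\|\widehat r-\gamma(A)x_0\|^2\lesssim P^2/m,\tag{15}$$
which is (7).

**Reduction to the noise in step 4.** For any $\widehat V$ and $\widehat W$,
$$\tfrac12\sum_\pm(\pm\widehat W-\widehat r)^\top A(x_0\pm\widehat V)=\widehat W^\top A\widehat V-\widehat r^\top Ax_0.$$
Orthogonality of $H$ gives $\sum_{a,k}\widehat W_{ak}^\top A\widehat V_{ak}=\sum_{i,k}w_{i,k}^\top Ay_{i,k}$. Therefore
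$$T+b^\top Ax_0=\frac1m\sum_i\Phi_i+\nu,$$
where $\Phi_i$ is (5) for the $i$th pilot and $\nu$ is the weighted noise of step 4. The $\Phi_i$ are independent, so by Lemma 4 their average has mean square error $O(P^2(\eta^4+1/d)/m)$.

Fix $a$, $k$, and a sign. Write $Z=x_0\pm\widehat V_{ak}$ and $\widehat B=\pm\widehat W_{ak}-\widehat r$. We claim that
$$\mathbb E\,\widehat B^\top S(Z)\widehat B\lesssim P^2(\eta^2+1/m+1/d).\tag{16}$$
Given steps 1–3, the $2mn$ errors in step 4 are independent and centered. By (3), $\mathbb E\nu^2$ is at most $2mn\cdot s/(4m^2)=\eta^2/(2m)$ times the bound in (16). Thus (16) implies (8).

**The ideal Gaussian pair.** We treat the plus sign and drop the indices $a,k$. The minus sign follows by negating $V$, $W$, and their estimates. The indices $k_i=k+t_i\bmod n$ are independent and uniform. Define
$$V=\sum_iH_{ai}u_{k_i}(A)x_i,\qquad W=\sum_iH_{ai}\psi_{k_i}(A)x_i.$$
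Given the shifts, the errors of different pilots are independent and centered. Equations (4) and (6) therefore give
$$\mathbb E\|\widehat V-V\|^2\lesssim\eta^2,\qquad \mathbb E\|\widehat W-W\|^2\lesssim P^2\eta^2.\tag{17}$$

Consider the random scalar functions
$$\beta=\frac1m\sum_i\psi_{k_i}u_{k_i},\qquad \mu=\frac1m\sum_i\psi_{k_i}^2.$$
On $[-1,1]$ they satisfy $\beta^2\le\frac43\mu$. By Lemma 3, at each point of $[-1,1]$,
$$\mathbb E\beta=\gamma,\qquad \operatorname{Var}\beta\lesssim P^2/m,\qquad \mathbb E\mu\le C_0P^2,\qquad \operatorname{Var}\mu\lesssim P^4/m,$$
for an absolute constant $C_0$. Let $\chi$ be the indicator of $\{\mu\le2C_0P^2\}$. Where $\chi=0$, the deviation $\mu-\mathbb E\mu$ is at least both $\mu/2$ and $C_0P^2$. It follows that, pointwise,
$$\mathbb E[(1-\chi)\mu]\lesssim P^2/m,\qquad \mathbb E(\chi\beta-\gamma)^2\lesssim P^2/m.\tag{18}$$

Condition on the shifts. Let $X=(x_1,\dots,x_m)$ and
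$$B(X,z)=\chi(A)\big[W-\beta(A)(z-V)\big].$$
The vectors $B(X,x_0+V)=\chi(A)[W-\beta(A)x_0]$ and $x_0+V$ are jointly Gaussian. Since $\mathbb EWV^\top=\beta(A)/d$, their cross-covariance is zero, so they are independent. The first has covariance
$$\big(\chi(\mu+\beta^2)\big)(A)/d\preceq5C_0P^2I/d.$$
The pilots in step 1 never use $x_0$, and the oracle is fresh, so $x_0$ is independent of $(X,\widehat V)$. Lemma 7 applies. Averaging over the shifts and using (17),
$$\mathbb E\,B(X,Z)^\top S(Z)B(X,Z)\lesssim P^2(\eta^2+1/d).\tag{19}$$

**Returning to the computed weight.** Expanding the definitions gives
$$\begin{aligned}\widehat B-B(X,Z)={}&(\widehat W-W)-(\widehat r-\gamma(A)x_0)+(1-\chi)(A)W\\&+(\chi\beta-\gamma)(A)x_0+(\chi\beta)(A)(\widehat V-V).\end{aligned}$$
The first and last terms have mean square $O(P^2\eta^2)$, by (17) and $|\chi\beta|\lesssim P$. The other three have mean square $O(P^2/m)$, by (15) and (18). Since $0\preceq S(Z)\preceq I$,
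$$\widehat B^\top S(Z)\widehat B\le2B(X,Z)^\top S(Z)B(X,Z)+2\|\widehat B-B(X,Z)\|^2.$$
Taking expectations and using (19) proves (16). □
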